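\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SV}{\mathrm{SV}}
\newcommand{\mc}{\mathrm{mc}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Square-Root Law for Zero-One Composite Optimization:\\
Exact Minimization and Support Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the zero-one composite optimization problem (0/1-COP) of minimizing
$f(w)+\lambda\|(Aw+b)_+\|_0$, where $f$ is differentiable and strongly convex. Its main example is the
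zero-one loss support vector machine (0/1-SVM) with $n$ samples of norm at most one. We show that a
branch-and-bound method finds a global minimizer of the 0/1-SVM after $O(ne^{36n\sqrt\lambda})$ convex
quadratic programs, for all data in all dimensions. A similar bound holds for the 0/1-COP whenever $b>0$.
Under the Exponential Time Hypothesis, the exponent $n\sqrt\lambda$ is optimal up to a constant factor
throughout the range $16/n\le\lambda\le1$. The same quantity governs sparsity when the margins are random.
If they are independent and uniform on $[1,1+\delta]$, then for every data set a global minimizer has at
most $4n\sqrt{\lambda/\delta}$ support vectors in expectation. For fixed $\delta\le1$ this order is attained
when $16/n\le\lambda\le\delta/2$. With a universal kernel, $\lambda\to0$ and $n\lambda\to\infty$, the
resulting machine is Bayes consistent and its fraction of support vectors tends to zero. With unit margins,
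sparsity fails for the Laplace kernel on the line, but it holds for the Gaussian kernel when the inputs have a
bounded density with compact support.
\end{abstract}

\section{Introduction.}
This paper concerns the zero-one composite optimization problem (0/1-COP)
\begin{equation}\label{cop}
\min_{w\in\R^p}\ F(w):=f(w)+\lambda\|(Aw+b)_+\|_0,
\end{equation}
where $f$ is strongly convex, $\lambda>0$, $A\in\R^{n\times p}$, $b\in\R^n$, and $\|u_+\|_0$ is the number of
positive entries of $u$. The principal example is the zero-one loss support vector machine (0/1-SVM). For
samples $x_i$, labels $y_i\in\{-1,1\}$ and margins $b_i\ge1$, it reads
\begin{equation}\label{svm}
\min_{w}\ \frac12\|w\|^2+\lambda\,\big|\{i\in[n]:\ y_i\langle x_i,w\rangle<b_i\}\big|,
\qquad \|x_i\|\le1\quad(i\in[n]).
\end{equation}
The standard model has unit margins, $b=\mathbf 1$. Data of radius $R$ are brought to this form by replacing
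$\lambda$ with $\lambda R^2$. As in \cite{ZX}, an intercept is treated as a constant feature and is therefore
regularized.

Zhang and Xiu \cite{ZX} designed an inexact augmented Lagrangian method (IALM) for \eqref{cop}. They proved
that it converges to a local minimizer when $f$ is smooth and strongly convex and $A$ has full row rank. Zhang,
Xiu and Qi later obtained a linear rate for a Newton variant \cite{ZXQ1}, and a dual Newton method that needs no
rank condition \cite{ZXQ2}. These guarantees are local, and \eqref{svm} can have $2^n$ local minimizers. Two
questions about the model itself remain.

The first is the cost of a global minimizer. Minimizing the number of violated linear inequalities is NP-hard
\cite{AK}. Exact methods enumerate cells or bases \cite{JP,Mat}, or use integer programming and branch and bound
\cite{Brooks,NS}. The worst-case bounds known to us are $n^{O(p)}$ and $2^{O(n)}$, so they are exponential in $n$
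in the full row rank setting. Dimension-free algorithms exist if the margin may be relaxed \cite{BS,HRZ,DKM},
but they do not return a minimizer of \eqref{svm}.

The second is the number of support vectors. For convex losses and universal kernels, Steinwart \cite{Ste} showed
that a consistent machine keeps a positive fraction of the samples as support vectors when the labels are noisy and
the inputs have no atoms. Nonconvex losses were proposed as a remedy \cite{CSWB}, and Wang et al.\ \cite{Wang} observed
very few support vectors for the 0/1-SVM. The cheap iterations of \cite{Wang,ZX} depend on this observation. The
elementary bound of $p$ support vectors for data in general position does not explain it when $p\ge n$, and in
particular for kernels.

We answer both questions in terms of the quantity $n\sqrt\lambda$. Our contributions are the following.

\begin{itemize}
\item We prove that branching on the most violated constraint, combined with a rescaling step, solves \eqref{svm}
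exactly after $O(ne^{36n\sqrt\lambda})$ convex quadratic programs (Corollary~\ref{cor:svm}). The bound is
deterministic and holds for every dimension and rank. It is a case of a bound for \eqref{cop} with $b>0$
(Theorem~\ref{thm:bb}).

\item We prove that, under the Exponential Time Hypothesis (ETH), no algorithm improves the exponent by more than a
constant factor, for $16/n\le\lambda\le1$ (Theorem~\ref{thm:eth}). This holds with unit margins and full row rank.
If \eqref{svm} is written as the average loss plus $\frac\mu2\|w\|^2$, its complexity is thus
$2^{\Theta(\sqrt{n/\mu})}$ for $1/n\le\mu\le1/16$.

\item For independent $b_i$ with bounded densities, we bound the expected number of local minimizers of \eqref{cop}
with $m$ support vectors and a bounded multiplier by the $m\times m$ principal minors of $AA^\top$
(Theorem~\ref{thm:det}). For \eqref{svm} with margins uniform on $[1,1+\delta]$, it follows that with high
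probability \emph{every} local minimizer $w$ has at most $4\|w\|\sqrt{n/\delta}$ support vectors. A global minimizer
has at most $4n\sqrt{\lambda/\delta}$ in expectation. For fixed $\delta\le1$ and $16/n\le\lambda\le\delta/2$, this
order is attained (Theorem~\ref{thm:sv}).

\item We deduce that the 0/1-SVM with random margins and a universal kernel is Bayes consistent with a vanishing
fraction of support vectors, provided $\lambda/\delta\to0$ and $n\lambda\to\infty$ (Theorem~\ref{thm:kernel}). With unit
margins the answer depends on the kernel (Theorem~\ref{thm:unit}). For the Laplace kernel on the line and distinct
inputs, every sample without loss is a support vector. For the Gaussian kernel, a bounded density with compact
support and polynomially bounded $\lambda$, the number of support vectors is polylogarithmic with high probability.
\end{itemize}

Several ingredients have known origins. The gain from adding a most violated constraint is estimated as in the theory
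of core-sets \cite{BC,GJ}. What we add is that the same optimality gap also limits the number of constraints that can
still be dropped, and that the two limits together make the whole search tree small. The lower bound uses the standard
relation between maximum cuts and the $\ell_2\to\ell_1$ norm (see e.g.\ \cite{BRS}). The random model is that of smoothed
analysis \cite{ST,BV}, and Theorem~\ref{thm:det} is a first moment calculation of Kac--Rice type \cite{AW}. Chen and
Pittel \cite{CP} bounded the support of solutions to random quadratic programs over the simplex through their optimality
conditions. Their matrix is random, whereas $A$ is arbitrary here. Consistency of the 0/1-SVM, apart from sparsity, was
studied by Brooks \cite{Brooks}.

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:bb} analyzes the algorithm, and Section~\ref{sec:eth} proves the
matching lower bound. Section~\ref{sec:local} counts local minimizers and support vectors. Section~\ref{sec:app} treats
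kernel machines and the other models of \cite{ZX}.

\section{Notations and Preliminaries.}\label{sec:pre}
We write $[n]:=\{1,\dots,n\}$ and $t_+:=\max\{t,0\}$. Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. For
$T\subseteq[n]$, the rows of $A$ and the entries of $b$ indexed by $T$ form $A_T$ and $b_T$. For a positive semidefinite
matrix $K$, let $K_{TT}$ be the principal submatrix on $T$, and put
\[
\mathcal E_m(K):=\sum_{|T|=m}\det K_{TT},\qquad \mathcal E_0(K):=1.
\]
This is the $m$th elementary symmetric polynomial of the eigenvalues of $K$. Hence
\begin{equation}\label{esym}
\mathcal E_m(K)\le\frac{(\tr K)^m}{m!},\qquad \sum_{m\ge0}\mathcal E_m(K)s^m=\det(I+sK).
\end{equation}
Problem \eqref{svm} is \eqref{cop} with $f=\frac12\|\cdot\|^2$ and rows $A_i=-y_ix_i^\top$. The next assumption is in force
throughout.

\begin{assumption}\label{as:f}
The function $f:\R^p\to\R$ is differentiable and $\sigma_f$-strongly convex.
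\end{assumption}

Then $F$ is lower semicontinuous and coercive, so it has a global minimizer. The conjugate $f^*$ has the Lipschitz
gradient $\nabla f^*=(\nabla f)^{-1}$, and $\|\cdot\|^2/(2\sigma_f)-f^*$ is convex. If $w$ minimizes $f$ over a convex
set $P$, then
\begin{equation}\label{growth}
f(w')\ge f(w)+\frac{\sigma_f}{2}\|w'-w\|^2\qquad\text{for all }w'\in P.
\end{equation}

ETH asserts that, for some $c>0$, satisfiability of 3-CNF formulas in $N$ variables cannot be decided in time $O(2^{cN})$.
Let $\mc(G)$ be the size of a maximum cut of a loopless multigraph $G$. The sparsification lemma \cite{IPZ} and the
classical linear-size reduction to maximum cut \cite[Chapter 9]{Pap} give the following.

\begin{property}\label{prop:eth}
Under ETH there is $c_0>0$ such that $\mc(G)$ cannot be computed in time $O(2^{c_0k})$, where $k$ is the number of edges
of $G$.
\end{property}

\section{Global Minimum by Branch and Bound.}\label{sec:bb}
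In this section we use a sign condition that holds in all the applications of \cite{ZX}.

\begin{assumption}\label{as:b}
All entries of $b$ are positive.
\end{assumption}

Put $a_i:=-A_i^\top/b_i$, and fix $R>0$ with $\|a_i\|\le R$ for all $i$. Index $i$ contributes no loss exactly when
$\langle a_i,w\rangle\ge1$. For $S\subseteq[n]$ define
\[
P_S:=\{w:\ \langle a_i,w\rangle\ge1\text{ for all }i\in S\}.
\]
A node of the search is a pair $(S,J)$ of disjoint sets. The constraints in $S$ are enforced, and those in $J$ are dropped
at the price $\lambda$ each.

\begin{algorithm}[H]
\caption{0/1-BB: branch and bound with rescaling}\label{alg}
\begin{algorithmic}
\STATE Initialization: Take any $w^0\in\R^p$, set the global variable $\widehat w:=w^0$, and call
$\textsc{Node}(\emptyset,\emptyset)$. Output $\widehat w$.
\STATE \textbf{procedure} $\textsc{Node}(S,J)$
\STATE \textbf{Relaxation step:} If $P_S=\emptyset$, return. Otherwise compute
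\[
w:=\mathop{\arg\min}_{P_S}f,\qquad \ell:=f(w)+\lambda|J|,\qquad
v:=\max_{i\notin S\cup J}\big(1-\langle a_i,w\rangle\big)_+,
\]
with $v:=0$ if $S\cup J=[n]$.
\STATE \textbf{Rescaling step:} If $v<1$ and $F(w/(1-v))<F(\widehat w)$, set $\widehat w:=w/(1-v)$.
\STATE \textbf{Branching step:} If $\ell\ge F(\widehat w)$, return. Otherwise take $i\notin S\cup J$ attaining $v$, and call
$\textsc{Node}(S\cup\{i\},J)$ and $\textsc{Node}(S,J\cup\{i\})$.
\end{algorithmic}
\end{algorithm}

If $v<1$, the point $w/(1-v)$ satisfies every constraint outside $J$. After the rescaling step we therefore have
\begin{equation}\label{rescale}
F(\widehat w)\le f\big(w/(1-v)\big)+\lambda|J|.
\end{equation}
In particular, a node with $v=0$ returns, so the branching step is well defined.

A node that makes the two recursive calls is a \emph{branching node}. Its \emph{gap} is
\[
g:=\big(F(\widehat w)-\ell\big)/\lambda>0,
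\]
evaluated just before these calls. The analysis uses the constants
\begin{equation}\label{const}
\nu:=F(w^0),\qquad
L:=\max\Big\{\nu-\min f,\ \max_{f(w)\le\nu}\langle\nabla f(w),w\rangle\Big\},\qquad
D:=\frac{\sqrt8\,LR}{\sqrt{\sigma_f\lambda}}.
\end{equation}
Every branching node has $\lambda g\le\nu-\min f\le L$, so we may suppose that $L>0$.

\begin{lemma}[Descent of the Gap]\label{lem:gap}
Suppose that Assumptions \ref{as:f} and \ref{as:b} hold. Let $(S,J)$ be a branching node with gap $g$ and branching index $i$.

(i) The largest violation satisfies $v\ge\lambda g/(2L)$.

(ii) If $(S,J\cup\{i\})$ is a branching node, its gap is at most $g-1$.

(iii) If $(S\cup\{i\},J)$ is a branching node, its gap is at most $g-g^2/D^2$.
\end{lemma}

\begin{proof}
(i) Since $\lambda g\le L$, we may assume $v<1/2$. Let $\psi(s):=f(e^sw)$. Then $\psi(0)\le\ell<\nu$, and
\[
\psi'(s)=\langle\nabla f(e^sw),e^sw\rangle\le L\qquad\text{whenever }\psi(s)\le\nu.
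\]
Integrate from $0$ to $s$, stopping earlier if $\psi$ reaches $\nu$. This gives $\min\{\nu,\psi(s)\}\le f(w)+Ls$ for all
$s\ge0$. Take $s=-\log(1-v)\le2v$. By \eqref{rescale} and $F(\widehat w)\le\nu$,
\[
\lambda g=F(\widehat w)-\lambda|J|-f(w)\le\min\{\nu,\psi(s)\}-f(w)\le2Lv.
\]

(ii) The value $F(\widehat w)$ never increases, and $\ell$ increases by $\lambda$.

(iii) Let $w'$ be the minimizer at the child. Then $w'\in P_S$ and $\langle a_i,w'-w\rangle\ge v$, so $\|w'-w\|\ge v/R$. By
\eqref{growth} and (i), the bound $\ell$ increases by at least
\[
\frac{\sigma_fv^2}{2R^2}\ge\frac{\sigma_f\lambda^2g^2}{8L^2R^2}=\lambda\,\frac{g^2}{D^2}.\qedhere
\]
\end{proof}

Thus enforcing a constraint reduces the gap much faster than dropping it when $g\gg D$, and the estimates are reversed
when $g\ll D$. The next lemma turns this imbalance into a bound that depends neither on the depth of the tree nor on the
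gap at the root.

\begin{lemma}[Size of the Tree]\label{lem:tree}
Let $D>0$, and let a finite rooted tree carry positive labels. Suppose that a vertex with label $g$ has at most one child of
a first kind, with label at most $g-1$, at most one child of a second kind, with label at most $g-g^2/D^2$, and no other
children. Then the tree has at most $e^{2\pi D}$ leaves.
\end{lemma}

\begin{proof}
For $g>0$ write $t=g^2/D^2$, and define
\[
r(g):=\log\Big(1+\frac1t\Big)+\frac{\log(1+t)}{t},\qquad \Phi(g):=\int_0^gr(s)\,ds.
\]
The function $r$ is positive and decreasing, and
\[
\Phi(g)\le D\int_0^\infty\Big(\log(1+u^{-2})+\frac{\log(1+u^2)}{u^2}\Big)du=2\pi D.
\]
We show by induction that the subtree of a vertex with label $g$ has at most $e^{\Phi(g)}$ leaves. This is clear for a leaf.
Since $r$ decreases, $\Phi(g')\le\Phi(g)-(g-g')r(g)$ for $0<g'\le g$. Hence the subtrees of the children contain at most
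\[
e^{\Phi(g)}\big(e^{-r(g)}+e^{-t\,r(g)}\big)\le e^{\Phi(g)}\Big(\frac{t}{1+t}+\frac1{1+t}\Big)=e^{\Phi(g)}
\]
leaves in total.
\end{proof}

\begin{theorem}[Exact Minimization]\label{thm:bb}
Suppose that Assumptions \ref{as:f} and \ref{as:b} hold, and let $L$ be given by \eqref{const}. For every matrix $A$,
Algorithm~\ref{alg} returns a global minimizer of \eqref{cop} and visits at most
\[
1+2n\exp\Big(\frac{18\,LR}{\sqrt{\sigma_f\lambda}}\Big)
\]
nodes.
\end{theorem}

\begin{proof}
Let $w^*$ be a global minimizer. Follow the path from the root that enforces the branching index if $w^*$ satisfies its
constraint, and drops it otherwise. On this path $w^*\in P_S$ and $w^*$ violates all constraints in $J$, so $\ell\le F(w^*)$.
The last node of the path returns in the branching step. At that moment $F(\widehat w)\le\ell\le F(w^*)$, which proves the
first claim.

If the root branches, Lemma~\ref{lem:gap} shows that the branching nodes, labeled by their gaps, form a tree as in
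Lemma~\ref{lem:tree}. A path from the root contains at most $n$ branching nodes, so there are at most $ne^{2\pi D}$ in all.
Every node other than the root is one of the two children of a branching node. Finally, $2\pi\sqrt8<18$.
\end{proof}

\begin{corollary}\label{cor:svm}
For problem \eqref{svm}, Algorithm~\ref{alg} visits at most $1+2n\exp(36F(w^0)/\sqrt\lambda)$ nodes. With $w^0=0$ the bound is
\[
1+2n\,e^{36\,n\sqrt\lambda}.
\]
For rational input, a global minimizer is thus found in polynomial space and in time $e^{36n\sqrt\lambda}$ times a polynomial
in the input length.
\end{corollary}

\begin{proof}
Here $\sigma_f=R=1$, $L=2\nu$ and $F(0)=\lambda n$. Each node solves one convex quadratic program formed from the input data,
which takes polynomial time \cite{KTK}. The recursion has depth at most $n$.
\end{proof}

\begin{remark}
The exponent is proportional to the objective value at the starting point. Any improvement on $F(0)$ found by a local
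method, such as the IALM of \cite{ZX}, reduces the exponent by the same factor.
\end{remark}

\section{Optimality of the Exponent.}\label{sec:eth}
We now encode a maximum cut problem with about $n\sqrt\lambda$ edges in \eqref{svm}.

\begin{lemma}[Reduction]\label{lem:red}
Let $G$ be a loopless multigraph with $k\ge1$ edges. Let $n\in\mathbb N$ and a rational $\lambda$ satisfy $16/n\le\lambda\le1$
and $128k\le n\sqrt\lambda$. In time polynomial in $n$ and the length of $\lambda$, one can construct a number $F_0$ and a
rational instance of \eqref{svm} with $n$ samples, $b=\mathbf 1$ and $A$ of full row rank, whose optimal value $F^*$ satisfies
\[
\mc(G)=\big\lfloor(F_0-F^*)/\lambda\big\rfloor.
\]
\end{lemma}

\begin{proof}
Delete isolated vertices and orient the edges. For a vertex $j$, let $d_j$ be its degree and $c_j\in\{0,\pm1\}^k$ its signed
incidence vector. Then $\|c_j\|^2=d_j$ and $\sum_jd_j=2k$. For a vector $s$ of signs on the vertices, let $\mathrm{cut}(s)$ be
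the size of its cut and $d_j(s)$ the number of cut edges at $j$. We have
\begin{equation}\label{cut}
\Big\|\sum_js_jc_j\Big\|^2=4\,\mathrm{cut}(s),\qquad s_j\Big\langle c_j,\sum_{j'}s_{j'}c_{j'}\Big\rangle=2d_j(s).
\end{equation}
Write $\mc=\mc(G)$. The first identity gives $\sum_j|\langle c_j,u\rangle|\le2\sqrt{\mc}\,\|u\|$ for all $u\in\R^k$.

\emph{Construction.} Let $W:=\lfloor\sqrt{\lambda n}/2\rfloor$, so that $W\ge2$ and $\lambda n/16\le W^2\le\lambda n/4$. Choose a
rational $h>0$ with
\[
1\le\frac{\lambda}{2h^2}\le1+\frac1{2k}.
\]
Then $h\ge\sqrt\lambda/2$, and therefore
\begin{equation}\label{pin}
4\lambda k/h\le8k\sqrt\lambda\le\lambda n/16\le W^2.
\end{equation}
The variable is $w=(w_0,u)\in\R\times\R^k$. For each vertex $j$, each sign and each $l\in[d_j]$, we take the constraint
\begin{equation}\label{gadget}
\frac{w_0}{W}\pm\frac{\langle c_j,u\rangle}{2d_j}\ge1+\frac{lh}{d_j}.
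\end{equation}
These are $4k$ constraints. The remaining $n-4k\ge n/2$ constraints all read $w_0/W\ge1$. Dividing each constraint by its right
side gives an instance of \eqref{svm} with $b=\mathbf 1$ and $\|x_i\|^2\le1/2$. Denote its objective by $\overline F$, and put
$F_0:=W^2/2+4\lambda k$.

\emph{Upper bound.} Let $s$ be a maximum cut, $w_0=W$ and $u=h\sum_js_jc_j$. By \eqref{cut}, we have
$\frac12\|u\|^2=2h^2\mc\le\lambda\,\mc$, and \eqref{gadget} holds for the sign $s_j$ and all $l\le d_j(s)$. These are $2\,\mc$
constraints. Hence $\min\overline F\le F_0-\lambda\,\mc$.

\emph{Lower bound.} Let $w$ be arbitrary and $\tau:=w_0/W-1$. For a given vertex and sign, at most
$(d_j\tau\pm\frac12\langle c_j,u\rangle)_+/h$ of the constraints \eqref{gadget} hold. In total, at most
\[
\frac{4k\tau_+}{h}+\frac1{2h}\sum_j|\langle c_j,u\rangle|\le\frac{4k\tau_+}{h}+\frac{\sqrt{\mc}\,\|u\|}{h}
\]
of them hold. With \eqref{pin} we obtain
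\[
\overline F(w)\ge\Big[\frac{W^2}{2}(1+\tau)^2-W^2\tau_++\frac{\lambda n}{2}\mathbb I(\tau<0)\Big]+4\lambda k
+\Big[\frac12\|u\|^2-\frac{\lambda\sqrt{\mc}}{h}\|u\|\Big],
\]
where $\mathbb I$ denotes an indicator. The first bracket is at least $W^2/2$ for either sign of $\tau$. The second is at least
$-\lambda^2\mc/(2h^2)\ge-\lambda(\mc+\frac12)$, because $\mc\le k$. Hence $\min\overline F\ge F_0-\lambda(\mc+\frac12)$.

\emph{Full row rank.} Append to $y_ix_i$ the $i$th unit vector of $\R^n$ multiplied by $1/(8n^2)$. The new samples are linearly
independent and have norm at most one. Their optimal value satisfies $F^*\le\min\overline F\le\lambda n$. A new minimizer $(w,w')$
has $\|w'\|\le\sqrt{2\lambda n}\le n$, so $w'$ contributes at most $\epsilon:=1/(8n)$ to any inner product. Thus $w/(1-\epsilon)$
satisfies the old constraint $i$ whenever $(w,w')$ satisfies the new one. It follows that
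\[
F^*\ge(1-\epsilon)^2\min\overline F\ge\min\overline F-\lambda/4.
\]
Altogether, $\mc\le(F_0-F^*)/\lambda\le\mc+3/4$.
\end{proof}

\begin{theorem}[Lower Bound]\label{thm:eth}
Under ETH there is a constant $c>0$ with the following property. Let $\{\lambda_n\}_{n\ge16}$ be a nonincreasing sequence of
rationals, computable in time polynomial in $n$, with $16/n\le\lambda_n\le1$. Then no algorithm computes the optimal value of
\eqref{svm} with $\lambda=\lambda_n$ in time $2^{c\,n\sqrt{\lambda_n}}$ times a polynomial in the input length. This holds even for
instances with $b=\mathbf 1$ and $A$ of full row rank.
\end{theorem}

\begin{proof}
Given $G$ with $k\ge1$ edges, let $n$ be the least index with $n\sqrt{\lambda_n}\ge128k$. Then $n>16$. Also $n\le1024k^2$, because
$j\sqrt{\lambda_j}\ge4\sqrt j$ for all $j$. By monotonicity,
\[
n\sqrt{\lambda_n}\le(n-1)\sqrt{\lambda_{n-1}}+1\le129k.
\]
By Lemma~\ref{lem:red}, an algorithm as in the statement computes $\mc(G)$ in time $2^{129ck}k^{O(1)}$. For $c=c_0/130$ this
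contradicts Property~\ref{prop:eth}.
\end{proof}

\section{Local Minimizers and Support Vectors.}\label{sec:local}
The set of \emph{support vectors} of a point $w$ is
\[
\SV(w):=\{i\in[n]:\ (Aw+b)_i=0\}.
\]
At a local minimizer it contains the support of every Lagrange multiplier. Our upper bounds therefore also apply to support
vectors defined through multipliers, as in \cite{Wang}. In our lower bounds, all the indices counted have positive multipliers.

\begin{definition}
Let $T\subseteq[n]$ be such that $A_T$ has full row rank, and let $(w(T),z(T))$ be the unique solution of
\begin{equation}\label{kkt}
\nabla f(w)+A_T^\top z=0,\qquad A_Tw+b_T=0.
\end{equation}
We call $T$ a \emph{basis} if all entries of $z(T)$ are positive. The empty set is a basis, with $w(\emptyset)=\arg\min f$.
\end{definition}

\begin{assumption}\label{as:rand}
The function $f$ and the matrix $A$ are fixed. The entries of $b$ are independent, and each has a density bounded by $\phi$.
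\end{assumption}

Part (i) of the next lemma is a form of the known optimality conditions \cite{ZX,ZXQ1,ZXQ2}.

\begin{lemma}\label{lem:basis}
(i) The local minimizers of \eqref{cop} are exactly the points $w(T)$, where $T$ is a basis.

(ii) Under Assumption~\ref{as:rand}, almost surely $\SV(w(T))=T$ for every basis $T$.
\end{lemma}

\begin{proof}
(i) Let $w$ be a local minimizer, and let $P$ be the polyhedron defined by the constraints that $w$ satisfies. No point of $P$ has
a larger zero-one loss than $w$. So $w$ minimizes $f$ on $P$ locally, and hence globally. By the KKT conditions and
Carath\'eodory's theorem, $-\nabla f(w)$ is a positive combination of linearly independent active rows. These rows form a basis
$T$ with $w=w(T)$.

Conversely, let $T$ be a basis. A point $w'$ near $w(T)$ violates every constraint that $w(T)$ violates. If $w'$ satisfies the
constraints in $T$, then $f(w')\ge f(w(T))$ by \eqref{kkt} and convexity. Otherwise $w'$ pays an additional $\lambda$, which
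exceeds the change in $f$.

(ii) The point $w(T)$ depends only on $b_T$. For $j\notin T$, the event $b_j=-A_jw(T)$ therefore has probability zero.
\end{proof}

Define
\[
K:=\frac{AA^\top}{\sigma_f},\qquad Z(s):=\sum_{m\ge0}\mathcal E_m(K)\frac{s^m}{m!}\quad(s\ge0).
\]
By \eqref{esym} and the inequality $\sum_mt^{2m}/(m!)^2\le e^{2t}$ for $t\ge0$,
\begin{equation}\label{Z}
Z(s)\le\exp\big(2\sqrt{s\tr K}\big),\qquad Z(s)\le\det(I+sK).
\end{equation}

\begin{theorem}[Determinantal Bound]\label{thm:det}
Suppose that Assumptions \ref{as:f} and \ref{as:rand} hold. For $\Lambda>0$, let $\mathcal B_\Lambda$ be the family of bases $T$ with
$\|z(T)\|_1\le\Lambda$.

(i) For every $m$, the expected number of $T\in\mathcal B_\Lambda$ with $|T|=m$ is at most $\mathcal E_m(K)(\phi\Lambda)^m/m!$.

(ii) For every $\theta>1$,
\[
\E|\mathcal B_\Lambda|\le Z(\phi\Lambda),\qquad \E\max_{T\in\mathcal B_\Lambda}|T|\le\frac{\log Z(\theta\phi\Lambda)}{\log\theta}.
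\]
\end{theorem}

\begin{proof}
(i) The case $m=0$ is clear. Fix $T$ with $|T|=m\ge1$ and $A_T$ of full row rank. Put
\[
h(z):=f^*(-A_T^\top z),\qquad \Omega:=\{z\in\R^m:\ z\ge0,\ \|z\|_1\le\Lambda\}.
\]
The first equation in \eqref{kkt} says that $w=\nabla f^*(-A_T^\top z)$, and the second then says that $b_T=\nabla h(z)$. Thus
$T\in\mathcal B_\Lambda$ implies $b_T\in\nabla h(\Omega)$. The set $\nabla h(\Omega)$ does not depend on $b$.

The map $\nabla h$ is Lipschitz, and both $h$ and $\frac12z^\top K_{TT}z-h$ are convex. So the Jacobian of $\nabla h$ exists almost
everywhere, is symmetric, and satisfies $0\preceq\nabla^2h\preceq K_{TT}$. The area formula gives
\[
\operatorname{vol}\nabla h(\Omega)\le\int_\Omega\det\nabla^2h(z)\,dz\le\det K_{TT}\,\frac{\Lambda^m}{m!}.
\]
The density of $b_T$ is at most $\phi^m$. Summing over $T$ proves (i).

(ii) By (i), $\E\sum_{T\in\mathcal B_\Lambda}\theta^{|T|}\le Z(\theta\phi\Lambda)$ for all $\theta\ge1$. The case $\theta=1$ is the first
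claim. The second follows from Jensen's inequality, since the sum is at least $\theta^{\max|T|}$.
\end{proof}

To apply the theorem, we need a bound on the multipliers. Equation \eqref{kkt} gives
$\langle z,b_T\rangle=\langle\nabla f(w),w\rangle$, which is the quantity that appeared in \eqref{const}. For problem \eqref{svm} this yields
\begin{equation}\label{l1}
\|z(T)\|_1\le\langle z(T),b_T\rangle=\|w(T)\|^2.
\end{equation}
We call a local minimizer of \eqref{svm} \emph{admissible} if $\|w\|^2\le2\lambda n$. Every local minimizer with $F(w)\le F(0)$ is
admissible, and in particular so is every global minimizer. Let $N$ be the number of admissible local minimizers, and let $M$ be
the largest value of $|\SV(w)|$ among them.

\begin{theorem}[Number of Support Vectors]\label{thm:sv}
Consider \eqref{svm} with fixed data and with margins independent and uniform on $[1,1+\delta]$, where $0<\delta\le1$. Put
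$\Delta:=n\sqrt{\lambda/\delta}$.

(i) With probability at least $1-2^{1-4\sqrt{n/\delta}}$, every local minimizer $w$ satisfies $|\SV(w)|\le4\|w\|\sqrt{n/\delta}$.

(ii) We have $\E N\le e^{3\Delta}$ and $\E M\le4\Delta$.

(iii) If $16/n\le\lambda\le\delta/2$, there are data with $A$ of full row rank such that, for every $b\in[1,1+\delta]^n$,
\[
N\ge2^{\lfloor\Delta/6\rfloor},\qquad M\ge\lfloor\Delta/6\rfloor,
\]
and every global minimizer has at least $n\sqrt\lambda/23$ support vectors.
\end{theorem}

\begin{proof}
Here $\phi=1/\delta$ and $\tr K\le n$. In (i) and (ii) we identify local minimizers with bases by Lemma~\ref{lem:basis}.

(i) Suppose that a basis of size $m$ violates the bound. Then $m\ge1$, so $\|w\|\ge1$ and $m>4\sqrt{n/\delta}$. By \eqref{l1}, its
multiplier satisfies $\|z\|_1\le\delta m^2/(16n)$. By Theorem~\ref{thm:det}(i) and \eqref{esym}, such a basis exists with probability at most
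\[
\frac{(m^2/16)^m}{(m!)^2}\le\Big(\frac{e^2}{16}\Big)^m\le2^{-m}.
\]
Summing over $m>4\sqrt{n/\delta}$ proves (i).

(ii) Apply Theorem~\ref{thm:det}(ii) with $\Lambda=2\lambda n$ and $\theta=e^2$. Since $\phi\Lambda\tr K\le2\Delta^2$, inequality \eqref{Z} gives
$\E N\le e^{2\sqrt2\Delta}$ and $\E M\le\sqrt2\,e\,\Delta$.

(iii) Let $W:=\sqrt{\lambda n}/2\ge2$ and $y_ix_i:=\mathbf e_0/W+\mathbf e_i/2$, where $\mathbf e_0,\dots,\mathbf e_n$ are orthonormal. Write
$t:=w_0/W$. For a nonempty set $T$, system \eqref{kkt} reads
\begin{equation}\label{example}
z_i=2w_i=4(b_i-t)\quad(i\in T),\qquad w_i=0\quad(i\in[n]\setminus T),\qquad W^2t=\sum_{i\in T}z_i.
\end{equation}
Let $\beta:=\min_{i\in T}b_i$. Then $T$ is a basis exactly when $t<\beta$, that is, when $4\sum_{i\in T}(b_i-\beta)<W^2\beta$. In this case
$\|w\|^2=\langle z,b_T\rangle\le2W^2t\le\lambda n$, so $w(T)$ is admissible. Different bases give different points.

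Let $m:=\lfloor\Delta/6\rfloor\le n$, and assume $m\ge1$. Sort the margins and form $\lfloor n/m\rfloor$ consecutive blocks of size $m$. One
block has width at most $2\delta m/n$. For each nonempty subset $T$ of this block,
\[
4\sum_{i\in T}(b_i-\beta)\le\frac{8\delta m^2}{n}\le\frac{2\lambda n}{9}<W^2.
\]
So all $2^m$ subsets of the block are bases. This proves the bounds on $N$ and $M$.

Now let $w=w(T)$ be a global minimizer. Then $F(w)\le F(2W\mathbf e_0)=\lambda n/2$. If $t<1/2$, each index either pays the loss $\lambda$ or has
$w_i^2/2>1/2\ge\lambda$, which would give $F(w)\ge\lambda n$. Hence $t\ge1/2$. Setting $w_i$ to zero affects only constraint $i$, so optimality
gives $w_i^2/2\le\lambda$, that is, $z_i\le\sqrt{8\lambda}$. By \eqref{example},
\[
|T|\ge\frac{W^2t}{\sqrt{8\lambda}}\ge\frac{n\sqrt\lambda}{8\sqrt8}\ge\frac{n\sqrt\lambda}{23}.\qedhere
\]
\end{proof}

\begin{remark}
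Part (i) holds for all local minimizers at once. It therefore applies to the limit of the IALM in \cite{ZX}, whatever its starting point.
Some condition on the margins or the data is needed: with $b=\mathbf 1$, all $2^n$ subsets are bases in the example of part (iii).
\end{remark}

\section{Applications.}\label{sec:app}
Let $\kappa$ be a measurable kernel with $\kappa(x,x)\le1$ and a separable reproducing kernel Hilbert space $\mathcal H$. The kernel 0/1-SVM is
\eqref{svm} with $w\in\mathcal H$ and with $w(x_i)$ in place of $\langle x_i,w\rangle$. Its local minimizers lie in the span of the functions
$\kappa(x_i,\cdot)$, since an orthogonal component could be shrunk. The previous sections thus apply, and $K$ has the same eigenvalues as
$(\kappa(x_i,x_j))_{i,j}$.

Let the pairs $(x_i,y_i)$ be independent with law $P$ and input marginal $P_X$. Put $\mathcal R(w):=P(y\,w(x)\le0)$, let $\mathcal R^*$ be the
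Bayes risk, and let $w_n$ be a measurable choice of global minimizer. We say that $\mathcal H$ is \emph{dense} if it is dense in $L^1(P_X)$. This
holds for every $P$ if $\kappa$ is a universal kernel on a compact metric space, or a Gaussian or Laplace kernel on $\R^d$. The next lemma is a
standard margin argument.

\begin{lemma}\label{lem:risk}
Let $\mathcal A(s):=\inf_{u\in\mathcal H}\{P(y\,u(x)<2)+\|u\|^2/(2s)\}$. For any margins in $[1,2]$,
\[
\E\frac{F(w_n)}{\lambda n}\le\mathcal A(\lambda n),\qquad \E\mathcal R(w_n)\le\mathcal A(\lambda n)+\sqrt{8\lambda}.
\]
If $\mathcal H$ is dense, then $\mathcal A(s)\to\mathcal R^*$ as $s\to\infty$.
\end{lemma}

\begin{proof}
The first inequality follows from $F(w_n)\le F(u)$. Let $\psi(t):=\min\{1,(1-t)_+\}$. Then $\mathcal R(w)\le\int\psi(y\,w(x))\,dP$, while the sample
mean of $\psi(y_iw(x_i))$ is at most $F(w)/(\lambda n)$. By symmetrization and contraction \cite{BBL}, the expected supremum over $\|w\|\le B$ of the
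integral minus the sample mean is at most $2B/\sqrt n$. Taking $B=\sqrt{2\lambda n}$ gives the second inequality.

Let $u^*$ be a Bayes classifier with values $\pm1$. If $y\,u(x)<2$, then $y\ne u^*(x)$ or $|u(x)-3u^*(x)|>1$. Approximating $3u^*$ in $L^1(P_X)$ gives
$\limsup\mathcal A(s)\le\mathcal R^*$. The reverse inequality is clear.
\end{proof}

We also need the usual expansion of the Gaussian kernel $\kappa(x,x')=e^{-\|x-x'\|^2/2}$ on the ball $\{\|x\|\le\varrho\}\subset\R^d$. Put
\[
\kappa_q(x,x'):=e^{-(\|x\|^2+\|x'\|^2)/2}\sum_{j<q}\frac{\langle x,x'\rangle^j}{j!}.
\]
The functions $\kappa_q(x,\cdot)$ lie in a fixed space $V_q$ of dimension at most $q^d$. The kernel $\kappa-\kappa_q$ is positive semidefinite, and on
the ball
\begin{equation}\label{taylor}
|\kappa-\kappa_q|\le\varrho^{2q}/q!.
\end{equation}

\subsection{Kernel Machines with Random Margins.}

\begin{theorem}[Consistency with Sparsity]\label{thm:kernel}
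Let the margins be independent and uniform on $[1,1+\delta]$, $0<\delta\le1$, and independent of the data. The parameters $\lambda$ and $\delta$ may
depend on $n$.

(i) If $\mathcal H$ is dense, $\lambda/\delta\to0$ and $n\lambda\to\infty$, then
\[
\E\mathcal R(w_n)\to\mathcal R^*\qquad\text{and}\qquad\frac{\E|\SV(w_n)|}{n}\le4\sqrt{\lambda/\delta}\to0.
\]

(ii) If $\kappa$ is the Gaussian kernel, $P_X$ has bounded support in $\R^d$, and $\lambda/\delta\le n^a$ for a fixed $a>0$, then
$\E M=O\big((\log n/\log\log n)^d\big)$.
\end{theorem}

\begin{proof}
(i) Combine Lemma~\ref{lem:risk} with Theorem~\ref{thm:sv}(ii), applied conditionally on the data.

(ii) Every eigenvalue of $K$ is at most $n$. By \eqref{taylor}, the eigenvalues after the largest $q^d$ sum to at most $n\varrho^{2q}/q!$. Thus \eqref{Z} gives
\[
\log Z(s)\le q^d\log(1+sn)+sn\varrho^{2q}/q!.
\]
Apply Theorem~\ref{thm:det}(ii) with $\Lambda=2\lambda n$ and $\theta=n$, so that $s=\theta\phi\Lambda\le2n^{a+2}$. Some $q=O(\log n/\log\log n)$ makes the last
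term at most one. Division by $\log\theta=\log n$ gives $\E M=O(q^d)$.
\end{proof}

Random margins have no such effect on the hinge loss, for which every misclassified sample has a positive multiplier.

\subsection{Kernel Machines with Unit Margins.}
For $b=\mathbf 1$, Lemma~\ref{lem:risk} still gives consistency when $\mathcal H$ is dense, $\lambda\to0$ and $n\lambda\to\infty$. Sparsity now depends on the kernel.

\begin{theorem}[Unit Margins]\label{thm:unit}
Let $b=\mathbf 1$.

(i) Let $\kappa(x,x')=e^{-|x-x'|}$ on $\R$, and let the $x_i$ be distinct. At every local minimizer, every sample without loss is a support vector with a
positive multiplier. If $P_X$ has no atoms and $n\lambda\to\infty$, then $\liminf\E|\SV(w_n)|/n\ge1-\mathcal R^*$.

(ii) Let $\kappa$ be the Gaussian kernel, let $P_X$ have a bounded density with compact support in $\R^d$, and let $\lambda\le n^a$ for a fixed $a>0$. Then
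$M=O\big((\log n)^{2d+1}\big)$ with probability at least $1-1/n$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basis}(i), a local minimizer has the form $w=\sum_{i\in T}z_iy_i\kappa(x_i,\cdot)$ for a basis $T$.

(i) If $T=\emptyset$, every sample has a loss. Otherwise $w$ is continuous, vanishes at infinity, and satisfies $w''=w$ away from the points $x_i$, $i\in T$.
So $|w|$ has no positive local maximum away from these points. At these points $|w|=1$, and hence $|w|<1$ everywhere else. The samples without loss are
therefore exactly those in $T$. Their number is at least $n-F(w)/\lambda$, and Lemma~\ref{lem:risk} gives the last claim.

(ii) Let the support of $P_X$ lie in the ball of radius $\varrho$. Constants may depend on $a$, $d$, $\varrho$ and the bound on the density. By \eqref{l1}, an
admissible $w$ has $\|z\|_1\le\Lambda:=2n^{a+1}$. Fix $y\in\{-1,1\}$.

We first show that $w$ is rarely close to $y$. For $x'\in\R^{d-1}$, the function $h(\zeta):=w(\zeta,x')-y$ is entire, and
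$|h(\zeta)|\le1+\Lambda e^{(\operatorname{Im}\zeta)^2/2}$. At $\zeta_0:=\varrho+\sqrt{2\log(2\Lambda)}$ we have $|w(\zeta_0,x')|\le1/2$, so $|h(\zeta_0)|\ge1/2$.

Cartan's estimate \cite[Chapter I, Theorem 11]{Levin} states the following. Let $H$ be holomorphic on $|\zeta|\le2er$ with $H(0)=1$, and let $0<\eta\le1$. Then
\[
\log|H(\zeta)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|\zeta'|=2er}|H(\zeta')|
\]
on $|\zeta|\le r$, outside discs whose radii sum to at most $4\eta r$. We apply it to $H=h(\zeta_0+\cdot)/h(\zeta_0)$ with $r=2\zeta_0$ and $\eta=n^{-2}$. Since
$\zeta_0^2=O(\log n)$, the logarithm of the maximum is $O(\log n)$. Hence there is $\epsilon=\exp(-C\log^2n)$, independent of $w$ and $x'$, such that
$|h|>2\epsilon$ on $[-\varrho,\varrho]$ outside a set of length $O(1/n)$. Fubini's theorem gives
\begin{equation}\label{small}
P_X\big(|w-y|\le2\epsilon\big)=O(1/n).
\end{equation}

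By \eqref{taylor}, for some $q=O(\log^2n)$ there is $\widetilde w\in V_q$ with $|w-\widetilde w|\le\epsilon$ on the ball. Every sample with $w(x_i)=y$ lies in
\[
E:=\{x:\ \|x\|\le\varrho,\ |\widetilde w(x)-y|\le\epsilon\},
\]
and $P_X(E)=O(1/n)$ by \eqref{small}. Sets of this form are cut out of the ball by two inequalities that are affine in $\widetilde w\in V_q$, so they form a
class of VC dimension $O(q^d)$. By the relative deviation inequality of Vapnik and Chervonenkis \cite[Section 5]{BBL}, with probability at least $1-1/n$ every
set $E$ in this class contains at most $2nP_X(E)+O(q^d\log n)$ samples. Adding the two values of $y$ completes the proof.
\end{proof}

\subsection{Other Models.}
The remaining applications in \cite{ZX} satisfy Assumptions \ref{as:f} and \ref{as:b}. We take $w^0=0$ and samples of norm at most one.

Multi-label classification by binary relevance is one instance of \eqref{svm} for each label, so Corollary~\ref{cor:svm} and Theorem~\ref{thm:sv} apply to each.

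Each half of the twin support vector machine has $b=\mathbf 1$ and $f(w)=\frac12w^\top Qw$ with $Q\succeq I$. Then $\langle\nabla f(w),w\rangle=2f(w)$ and
$L=2\lambda n$. Theorem~\ref{thm:bb} again gives at most $1+2ne^{36n\sqrt\lambda}$ nodes.

Ridge regression with rank correlation has $b=\xi\mathbf 1$ with $\xi>0$, and $f(w)=\frac12\|Xw-y\|^2+\frac{\lambda_1}2\|w\|^2$. The rows of $A$ are differences of
two samples. Here
\[
\langle\nabla f(w),w\rangle=2f(w)+\langle Xw-y,y\rangle\le3f(w)+f(0),
\]
so Theorem~\ref{thm:bb} applies with $\sigma_f=\lambda_1$, $R=2/\xi$ and $L\le4F(0)$.

\section{Conclusion.}
For samples of norm at most one, the 0/1-SVM can be solved exactly in time $2^{O(n\sqrt\lambda)}$ up to polynomial factors. Under ETH this exponent is optimal
for $16/n\le\lambda\le1$. With random margins of fixed width, the same quantity bounds the expected number of support vectors of a global minimizer. The
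time is subexponential, and the fraction of support vectors vanishes, as $\lambda\to0$. For constant $\lambda$ these general bounds are exponential and
linear, respectively, and the numerical constants have not been optimized. We have not treated an unregularized intercept, for which $f$ is not strongly
convex. It also remains open which kernels give sparse solutions with unit margins.

\end{document}
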